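# EVERY SEMIALGEBRAIC FAMILY WITH A FINITE HELLY NUMBER IS A NONDEGENERATE LP-TYPE PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every LP-type problem of fixed dimension satisfies a Helly-type theorem. Amenta showed in 1994 that the converse fails, and asked for which set systems it holds. We answer her question for all Helly systems with a semialgebraic nerve. Such a system is LP-type of fixed dimension if and only if it does not contain arbitrarily large "cubes," configurations modeled on her counterexample. In particular, the converse holds for every semialgebraic family of sets, with no assumption of convexity, compactness, general position, or unique minima. The objective function can be chosen nondegenerate, so the nerves are $d$-collapsible for a constant $d$. It follows that degeneracy can be removed from every fixed-dimensional semialgebraic LP-type problem, and that every fixed semialgebraic parameterized Helly system is solvable in deterministic linear time on a real RAM. For arbitrary finite families of bounded description complexity, restricted to an arbitrary ground set, we prove the weaker conclusion that a bounded Helly number forces a bounded Leray number.

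**Key words.** Helly-type theorems, LP-type model, semialgebraic sets, degeneracy, collapsibility

**AMS subject classifications.** 52A35, 68Q25, 14P10, 05E45

## 1. Introduction.

**1.1. Helly-type theorems and LP-type problems.** Let $H=\{h_a \mid a\in P\}$ be a family of subsets of a ground set $X$. It has *Helly number* at most $k$ if every finite subfamily with empty intersection contains at most $k$ sets with empty intersection. If such a $k$ exists, $(X,H)$ is a *Helly system*. By Helly's theorem, the convex sets in $\mathbb R^d$ have Helly number $d+1$.

The algorithmic counterpart of this notion is the LP-type model of Sharir and Welzl [21]. Amenta [1] proved that every fixed-dimensional LP-type problem has a finite Helly number. She also showed that a family of $2r$ sets that intersect like the facets of an $r$-dimensional cube has Helly number 2, although it has no LP-type formulation of dimension less than $r$. She posed the problem of characterizing the Helly systems that admit a fixed-dimensional LP-type objective function.

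Amenta's unique minimum condition is one sufficient condition. Halman [12] gave another, the existence of a *lexicographic* Helly theorem, as a partial answer to her problem. Both require an ordering of the ground set whose initial segments again satisfy a Helly theorem. This ordering has to be found, and the additional theorem proved, for each application.

**1.2. Semialgebraic Helly systems.** We call $H$ a *semialgebraic family* if $X$, $P$, and the relation $\{(x,a)\mid x\in h_a\}$ are semialgebraic. For these families the Helly theorem alone suffices. (All terms are defined in section 2.)

THEOREM 1.1. *Let $H$ be a semialgebraic family of complexity at most $c$ and Helly number at most $k$. There are a constant $d=d(c,k)$ and an objective function, equal to $\infty$ exactly on the subfamilies with empty intersection, that makes every finite subfamily of $H$ a nondegenerate LP-type problem of dimension at most $d$. The nerve of every finite subfamily is $d$-collapsible.*

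This is part of a characterization in which the ground set is arbitrary and only the intersection pattern is semialgebraic. The *nerve* of $H$ is the complex of all finite $G\subseteq P$ with $\bigcap_{a\in G}h_a\ne\emptyset$. We call the members of a complex *feasible*.

DEFINITION 1.2. *An $r$-cube ($r\geq1$) in a complex consists of finite sets $A_i^0,A_i^1$, $1\le i\le r$, such that each $A_i^0\cup A_i^1$ is infeasible, while all $2^r$ unions $A_1^{\varepsilon_1}\cup\dots\cup A_r^{\varepsilon_r}$ are feasible.*

THEOREM 1.3 (main theorem). *For a semialgebraic complex $K$ with a finite Helly number, the following are equivalent:*

1. *For some $r$, $K$ has no $r$-cube.*
2. *$K$ is LP-type of fixed dimension.*
3. *$K$ is LP-type of fixed dimension, with one semialgebraic nondegenerate objective function.*
4. *For some $d$, every finite induced subcomplex of $K$ is $d$-collapsible.*
5. *For some $d$, every finite induced subcomplex of $K$ is $d$-Leray.*
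6. *$K$ is the nerve of a semialgebraic family with a finite lexicographic Helly number.*
7. *$K$ is the nerve of a semialgebraic family.*

Thus, for semialgebraic complexes, cubes are the only obstruction, and Halman's sufficient condition is also necessary once the ground set may be changed. Without semialgebraicity, statement 1 does not imply statement 2 (Observation 7.1).

**1.3. Applications.**

*1. Optimization without unique minima.* The optimal value of any semialgebraic parameterized Helly system is the first coordinate of a nondegenerate fixed-dimensional LP-type objective function (Corollary 8.2).

*2. Removing degeneracy.* Every fixed-dimensional semialgebraic LP-type problem has a nondegenerate fixed-dimensional refinement (Corollary 8.2).

*3. Linear time.* Fix a semialgebraic Helly system, parameterized or not. Given $n$ constraints, a real RAM finds the optimal value and a common point, if one exists, in deterministic $O(n)$ time (Theorem 8.3).

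*4. Discrete Helly theorems.* Suppose that a semialgebraic family has a uniformly bounded Helly number on all finite point sets. Then its nerves on all point sets are $d$-collapsible for a single $d$ (Theorem 9.1).

Theorem 1.1 needs the Helly property for a whole semialgebraic family. It does not cover theorems with a side condition on the subfamily, such as pairwise disjointness, or ground sets such as a lattice. For sets of bounded complexity we still obtain a topological conclusion in these cases.

THEOREM 1.4. *For all $c,k\ge1$ there is a $d$ with the following property. Let $h_1,\dots,h_N\subseteq\mathbb R^c$ be semialgebraic sets of complexity at most $c$, and let $S\subseteq\mathbb R^c$ be arbitrary. If the family $\{h_i\cap S\}$ has Helly number at most $k$, then its nerve is $d$-Leray. For fixed $c$, the bound $d$ is polynomial in $k$.*

We do not know whether the families in Theorem 1.4 are LP-type of bounded dimension.

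**Our contribution.** The usual constructions sweep the ground set. We sweep the space of constraints instead: we add all constraints in a growing ball around an input constraint until feasibility is lost. For a suitable center, this confines the solutions to a set of smaller dimension. The certificate that stops a sweep need not be unique, which causes degeneracy. However, choosing this certificate is itself a Helly-type problem, with Helly number $k-1$, so induction on $k$ removes the degeneracy. The resulting dimension is large, and we do not estimate it.

**Organization of the paper.** Section 2 reviews definitions and earlier work. Sections 3–5 develop three tools, which section 6 combines into an objective function. Section 7 proves Theorems 1.1 and 1.3. Section 8 treats optimization and algorithms, and section 9 treats discrete ground sets and finite families.

## 2. Literature review.

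**2.1. Complexes and LP-type problems.** A *complex* $K$ on $P$ is a collection of finite subsets of $P$ that is closed under taking subsets. A possibly infinite set is *consistent* if all of its finite subsets are feasible. $K$ has Helly number at most $k$ if every infeasible set contains an infeasible set of size at most $k$.

Real vectors are always ordered lexicographically. A family of subsets of $\mathbb R^m$ has *lexicographic Helly number* at most $k$ if, for every $x$, its restriction to the points $\le x$ has Helly number at most $k$ [12].

An *LP-type problem* is a map $\omega$ from the subsets of a finite set to a totally ordered set, with two properties:

1. *Monotonicity:* if $F\subseteq G$, then $\omega(F)\le\omega(G)$.
2. *Locality:* if $F\subseteq G$, $\omega(F)=\omega(G)$, and $\omega(G\cup\{a\})>\omega(G)$, then $\omega(F\cup\{a\})>\omega(F)$.

We require locality at every value, including the least one. A *basis* of $G$ is a minimal subset with the same value. The *dimension* is the largest size of a basis of a set with value less than $\infty$. The problem is *nondegenerate* if distinct bases with values less than $\infty$ have distinct values. In dimension $d$, a basis with value $\infty$ has size at most $d+1$ [1].

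A complex is *LP-type of fixed dimension* if, for some $d$, every finite $P_0\subseteq P$ carries an LP-type problem of dimension at most $d$ whose value is $\infty$ exactly on the infeasible sets.

A finite complex is *$d$-collapsible* if it can be emptied by steps of the following kind: choose a face of size at most $d$ that lies in a unique maximal face, and delete all faces containing it. It is *$d$-Leray* if its induced subcomplexes have zero reduced rational homology in all degrees $\ge d$. Wegner [23] proved by a sweep that nerves of convex sets in $\mathbb R^d$ are $d$-collapsible. He also proved that $d$-collapsible complexes are $d$-Leray.

THEOREM 2.1 (see [14]). *Let $N_1,\dots,N_{d+1}$ be disjoint nonempty vertex sets of a $d$-Leray complex. If every choice of one vertex from each $N_i$ is a face, then some $N_i$ is a face.*

**2.2. Semialgebraic sets.** A semialgebraic set has *complexity* at most $c$ if it is described by the signs of at most $c$ polynomials, of degree at most $c$, in at most $c$ variables. Let $P\subseteq\mathbb R^p$ be semialgebraic. A property or function of finite subsets of $P$ is *semialgebraic* if, for every $j\ge0$, it is semialgebraic on the sets $\{a_1,\dots,a_j\}$ as a function of $(a_1,\dots,a_j)$. For a complex with Helly number at most $k$, complexity refers to $P$ and the set of feasible $k$-tuples. In such a complex, consistency of a semialgebraic set is a first-order condition.

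We use the following standard facts [3, 8], with $\dim\emptyset=-\infty$.

- First-order definitions preserve semialgebraicity, and choices can be made semialgebraically.
- A semialgebraic set has a finite partition into cells, each semialgebraically homeomorphic to some $\mathbb R^e$. The number and complexity of its connected components are bounded in terms of its complexity.
- The dimension of a fiber depends semialgebraically on the base point. If all fibers have the same dimension, then the dimensions of base and fiber add.
- If $A\subseteq Z\neq\emptyset$, then the boundary of $A$ relative to $Z$ has dimension less than $\dim Z$.
- Any $N$ sets of complexity at most $c$ have polynomially many membership patterns, for fixed $c$. The patterns can be listed in polynomial time.

The constructions in sections 3–6 are *uniform*: if the input depends semialgebraically on a parameter, so does the output, and all lengths and numbers of pieces are bounded over the family. This is because they use only first-order definitions, choice, dimensions of fibers, and cell decompositions, which we take with the parameter coordinates first. We usually omit the parameter from the notation.

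**2.3. Earlier work.** The closest results are those of Amenta [1] and Halman [12]; see also the survey [2]. Helly and Leray numbers have been bounded under topological assumptions on all intersections of the family [7, 11, 19]. Here intersections may have arbitrarily many components.

Bounded VC-dimension gives a fractional Helly theorem [16] and fast approximation of small covers [4], but these methods do not produce an objective function. Matoušek and Škovroň [18] and Matoušek [17] showed that removing degeneracy from an abstract LP-type problem can force its dimension to grow. Edwards and Soberón [9] proved collapsibility for Halman's discrete Helly theorem for boxes. Pohoata, Yang, and Zhang [20] studied the corresponding question for abstract set systems.

## 3. Rankings.

We first define the objective functions that we construct. An *interval* is a class $[B,V]=\{G \text{ finite}\mid B\subseteq G\subseteq V\}$, where $V\subseteq P$ may be infinite.

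DEFINITION 3.1. *A ranking of dimension at most $d$ of a complex $K$ is a monotone map $\nu:K\to\mathbb R^m$ such that each nonempty fiber $\nu^{-1}(\lambda)$ is an interval $[B_\lambda,V_\lambda]$ with $|B_\lambda|\le d$. It is full if $K$ consists of all finite subsets of $P$. It resolves a class of sets if that class is a union of fibers.*

A full ranking satisfies locality, because adding $a$ to a set with value $\lambda$ raises the value exactly when $a\notin V_\lambda$. The only basis with value $\lambda$ is $B_\lambda$. Monotonicity, applied to $G\subseteq G\cup B_\lambda$, also gives

$$G\subseteq V_\lambda\ \Longrightarrow\ \nu(G)\le\lambda. \tag{3.1}$$

If $\nu$ is semialgebraic, then so are its set of values and the relation $a\in V_\lambda$, since both are determined by sets of size at most $d+1$.

For example, for $Z\subseteq P$ put $\mathrm{top}_Z(G)=(1,\max(G\cap Z))$ if $G$ meets $Z$, and $\mathrm{top}_Z(G)=0$ otherwise. This is a full ranking of dimension at most 1. It resolves the class of sets that miss $Z$.

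The next lemma is a form of the lexicographic composition in [1].

LEMMA 3.2. *(a) If $\nu_1,\dots,\nu_s$ are full rankings, then so is $(\nu_1,\dots,\nu_s)$. Its dimension is at most the sum of their dimensions, and it resolves every Boolean combination of classes that they resolve.*

*(b) Let $\omega:K\to\mathbb R^m$ be monotone. Suppose that each fiber $\omega^{-1}(\lambda)$ is resolved by a full ranking $\nu_\lambda$ of dimension at most $d$ with values in $\mathbb R^{m'}$. Then $G\mapsto(\omega(G),\nu_{\omega(G)}(G))$ is a ranking of $K$ of dimension at most $d$.*

*Proof.* Both maps are monotone in the lexicographic order. In (a), use $[B,V]\cap[B',V']=[B\cup B',V\cap V']$. In (b), each nonempty fiber of the new map is a fiber of some $\nu_\lambda$. ∎

LEMMA 3.3. *Let $K$ have Helly number at most $k$ and a ranking $\omega$ of dimension at most $d$. Then $K$ is resolved by a full ranking of dimension at most $\max\{d,k(d+1)\}$. It is semialgebraic if $K$ and $\omega$ are.*

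*Proof.* If $\emptyset\notin K$, use a constant map. Otherwise let $G$ be infeasible and put $C_0=\emptyset$. As long as $C_{j-1}$ is feasible, let $b_j$ be the least $b\in G$ such that $C_{j-1}\cup\{a\in G\mid a\le b\}$ is infeasible. Put

$$C_j=C_{j-1}\cup\{b_j\},\qquad G_j=C_{j-1}\cup\{a\in G\mid a<b_j\}.$$

Then $b_1>b_2>\cdots$, and each $G_j$ is feasible. The process ends with an infeasible set $C_s$. This set is minimal, because $C_s\setminus\{b_j\}\subseteq G_j$. Hence $s\le k$.

Give a feasible $G$ the value $(0,\omega(G))$ and an infeasible $G$ the value

$$(1,-b_1,\dots,-b_s,\omega(G_1),\dots,\omega(G_s)),$$

padding with zeros to a common length. Whether the process stops after step $j$ depends only on $b_1,\dots,b_j$. When $G$ grows, the first $b_j$ that changes decreases. If none changes, every $G_j$ grows or stays the same. So the map is monotone.

A set $G'$ has the same value as the infeasible set $G$ exactly when $C_s\subseteq G'$ and, for each $j$, the set $C_{j-1}\cup\{a\in G'\mid a<b_j\}$ lies in the $\omega$-fiber of $G_j$. Indeed, these conditions force the same choice of $b_j$, since that set is feasible and contains $C_s$ once $b_j$ is added. The conditions define an interval whose bottom has size at most $k+kd$. ∎

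## 4. Tame complexes and their ground sets.

We call a semialgebraic complex *$(k,r)$-tame* if it has Helly number at most $k$ and no $r$-cube. In this section we represent a tame complex on a finite-dimensional ground set on which even infinite consistent sets have common points.

LEMMA 4.1. *Let $k\ge1$, and let $K$ be a $(k,r)$-tame complex of complexity at most $c$. Every maximal consistent set $Q$ is semialgebraic, with complexity bounded in terms of $c,k,r$.*

*Proof.* Regard every set that contains a point of $\mathbb R^p\setminus P$ as infeasible. For a fixed $T$ with $|T|<k$, feasibility of $T\cup\{z\}$ is determined by the signs of at most $c$ polynomials in $z$ of degree at most $c$.

Let $V$ be the common zero set of some polynomials of degree at most $c$. Let $W$ be the space of restrictions to $V$ of all such polynomials. We bound the complexity of $Q\cap V$ by induction on $n=\dim W\le\binom{p+c}{c}$. If $n=0$, then $V$ is empty. The case $V=\mathbb R^p$ is the lemma.

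Let $D$ be the boundary of $Q\cap V$ relative to $V$. Put $C=2^{k^2}cn$ and $M=kCr^k+1$.

*Claim.* $D$ is covered by the zero sets of at most $2^M$ nonzero members of $W$.

The claim completes the induction. Each of these zero sets has a smaller value of $n$. Each connected component of the rest of $V$ misses $D$, so it lies either inside or outside $Q$.

Suppose that the claim fails. We choose $z_1,\dots,z_M\in D$ successively. For each set of fewer than $n$ earlier points, take a nonzero member of $W$ that vanishes on it, and choose the next point outside all of these zero sets. The evaluation functionals at any $n$ of the points are then linearly independent. So a nonzero member of $W$ vanishes at fewer than $n$ of the points.

There are neighborhoods $U_i$ of $z_i$ in $V$ such that every $g\in W$ has nonconstant sign on fewer than $n$ of them. Otherwise, shrink the neighborhoods and take a convergent sequence of normalized counterexamples. Its limit is nonzero and vanishes at $n$ of the points.

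Choose $z_i^+\in U_i\cap Q$ and $z_i^-\in U_i\setminus Q$. By maximality of $Q$, there is $B_i\subseteq Q$ with $|B_i|<k$ such that $B_i\cup\{z_i^-\}$ is infeasible. Put $\Pi_i=B_i\cup\{z_i^+,z_i^-\}$.

Let $J$ be a set of fewer than $k$ indices and let $i\notin J$. Call $(i,J)$ *bad* if there is $T\subseteq\bigcup_{j\in J}\Pi_j$ with $|T|<k$ such that $T\cup\{z_i^+\}$ is feasible and $T\cup\{z_i^-\}$ is not. For each $J$ there are at most $2^{k^2}$ sets $T$, and each accounts for at most $cn$ indices $i$. Hence, for a uniformly random set $I$ of $r$ indices, the expected number of bad pairs with $J\cup\{i\}\subseteq I$ is at most

$$\sum_{j=0}^{k-1}M^jC\,(r/M)^{j+1}\le kCr^k/M<1.$$

Fix an $I$ that contains no bad pair.

We show that the pairs $\{z_i^-\},B_i$, for $i\in I$, form an $r$-cube. If a union of one member of each pair is infeasible, it contains an infeasible list of at most $k$ points. Replace the entries $z_i^-$ of this list by $z_i^+$, one at a time. The final list lies in $Q$ and is feasible. A replacement that turns an infeasible list into a feasible one gives a bad pair in $I$, because the other entries come from other indices. So all the unions are feasible, which contradicts tameness. ∎

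COROLLARY 4.2. *For every $(k,r)$-tame complex on $P$ there is a semialgebraic family $\{h_a\mid a\in P\}$, on a ground set $X$, such that a finite or infinite set $F\subseteq P$ is consistent if and only if $\bigcap_{a\in F}h_a\ne\emptyset$.*

*Proof.* Encode the sets whose complexity is at most the bound of Lemma 4.1 by their coefficients and the index of their Boolean formula. Let $X$ be the set of codes $x$ whose set $Q_x$ is a consistent subset of $P$. This is a first-order condition. Put $h_a=\{x\in X\mid a\in Q_x\}$. By Zorn's lemma every consistent set lies in a maximal one, which is some $Q_x$. ∎

## 5. Sweeping the constraints.

LEMMA 5.1. *Let $\{h_a\mid a\in P\}$ be a semialgebraic family, and let $Y\subseteq X$ be nonempty and semialgebraic. There are a partition of $P$ into finitely many semialgebraic pieces and a semialgebraic family of sets $N(a,t)\subseteq P$, for $a\in P$ and $t\ge0$, with the following properties.*

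1. *$N(a,0)=\{a\}$, the sets $N(a,t)$ increase with $t$, and their union contains the piece of $a$.*
2. *For $y\in h_a$, let $\rho_a(y)=\sup\{t\mid y\in h_b\text{ for all }b\in N(a,t)\}$. Then, for every $a$ and every finite $t$,*
$$\dim\{y\in Y\cap h_a\mid\rho_a(y)=t\}<\dim Y.$$

*Proof.* Let $\ell=\dim Y$. We prove the lemma for every semialgebraic $Z\subseteq P$ in place of $P$, by induction on $q=\dim Z$. The empty case is trivial.

For $y\in Y$, let $\partial_y$ be the boundary of $\{b\in Z\mid y\in h_b\}$ relative to $Z$. Since $\dim\partial_y<q$, the set of pairs $(y,b)$ with $b\in\partial_y$ has dimension less than $\ell+q$. Hence

$$Z'=\{b\in Z\mid\dim\{y\in Y\mid b\in\partial_y\}=\ell\}$$

has dimension less than $q$, and we treat it by induction.

Partition $Z\setminus Z'$ into cells. Fix a cell $C$ and identify it with $\mathbb R^e$. For $a\in C$, let $N(a,t)$ be the closed Euclidean ball of radius $t$ around $a$. Let $U_y$ be the closure in $C$ of $\{b\in C\mid y\notin h_b\}$. For $y\in Y\cap h_a$ we have $\rho_a(y)=\operatorname{dist}(a,U_y)$. Moreover,

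$$\text{every point } b \text{ of } U_y \text{ nearest to } a \text{ belongs to } \partial_y. \tag{5.1}$$

Indeed, either $b=a$, or $y\in h_{b'}$ for all $b'$ in the half-open segment $[a,b)$.

Call $a\in C$ *exceptional* if property 2 fails for it. We show that the exceptional points form a set of dimension less than $e$. We can then treat that set by induction, and take the remaining points of $C$ as one piece.

Suppose that the exceptional set has dimension $e$. For each exceptional $a$, choose semialgebraically a value $t(a)$ at which property 2 fails. The pairs $(a,y)$ with $a$ exceptional, $y\in Y\cap h_a$, and $\operatorname{dist}(a,U_y)=t(a)$ form a set of dimension $e+\ell$. By decomposing $Y$ into cells, we find inside this set a product $O\times Y'$, where $O\subseteq\mathbb R^e$ is nonempty and open and $\dim Y'=\ell$.

Fix $a\in O$, $y_0\in Y'$, and a point $b$ of $U_{y_0}$ nearest to $a$. We claim that $b\in U_y$ for every $y\in Y'$. This is clear if $t(a)=0$. Otherwise choose $a'\in O$ strictly between $a$ and $b$. Then $t(a')=\operatorname{dist}(a',U_{y_0})=|a'-b|$. For $y\in Y'$, let $b'$ be a point of $U_y$ nearest to $a'$, so that $|a'-b'|=|a'-b|$. We obtain

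$$|a-b|=t(a)\le|a-b'|\le|a-a'|+|a'-b'|=|a-b|.$$

Equality in the triangle inequality forces $b'=b$, which proves the claim.

Thus $b$ is a point of $U_y$ nearest to $a$ for every $y\in Y'$. By (5.1), $b\in Z'$. This contradicts $b\in C$. ∎

## 6. Constructing the objective function.

THEOREM 6.1. *Every $(k,r)$-tame complex $K$ is resolved by a semialgebraic full ranking. The construction is uniform, and the dimension is bounded in terms of $k$, $r$, and the complexity of $K$.*

*Proof.* We prove the uniform statement by induction on $k$. If $k=0$, then $K$ contains all finite sets or none, and a constant map works. The same map works if $\emptyset\notin K$. So let $k\ge1$ and $\emptyset\in K$, and take the family given by Corollary 4.2.

*Step 1: a procedure.* Given $G\in K$, we maintain semialgebraic sets $F\subseteq P$ and $Y\subseteq X$, starting with $F=\emptyset$ and $Y=X$. They satisfy

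$$\emptyset\ne\bigcap_{b\in G\cup F}h_b\subseteq Y. \tag{6.1}$$

A *round* applies Lemma 5.1 to $Y$ and visits the pieces $Z$ in order, as follows.

1. Record $\mathrm{top}_Z(G)$. If $G\cap Z=\emptyset$, go to the next piece. Otherwise let $a=\max(G\cap Z)$.
2. Let $T=\sup\{t\mid G\cup F\cup N(a,t)\text{ is consistent}\}\in[0,\infty]$. Record $1/(1+T)$, and replace $F$ by $F\cup\{a\}\cup\bigcup_{t<T}N(a,t)$.
3. If $T=\infty$, go to the next piece. Otherwise replace $Y$ by $\{y\in Y\cap h_a\mid\rho_a(y)=T\}$ and start a new round.

The procedure ends when a round runs out of pieces.

We check (6.1). After line 2, $G\cup F$ is still consistent, because the sets $N(a,t)$ are nested. So it has a common point, by Corollary 4.2. Every common point $y$ lies in $Y\cap h_a$ and has $\rho_a(y)\ge T$. The inequality $\rho_a(y)>T$ would contradict the definition of $T$. Hence line 3 preserves (6.1).

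Each new round lowers $\dim Y$, so there are at most $\dim X+1$ rounds. At every moment, $F$, $Y$, and the next action depend only on the earlier records, and they do so semialgebraically. By uniformity of Lemma 5.1, the number of records is bounded.

Let $\omega(G)$ be the list of records, padded with zeros. This is a semialgebraic function on $K$. It is monotone: if $G\subseteq G'$ and the records agree so far, then $G'$ has an equal or larger $\mathrm{top}_Z$ in line 1, and an equal or smaller $T$ in line 2.

*Step 2: the fibers of $\omega$.* Fix a value $\lambda$. Let $F_\lambda$ be the final set $F$, which is consistent. Index by $j$ the executions of line 2 with $T<\infty$. Write $a_j,T_j,N_j$ for their data, and $F_j$ for the set $F$ just before the execution. Define a complex on $F_\lambda$ by

$$L_j=\{G\subseteq F_\lambda\text{ finite}\mid G\cup F_j\cup N_j(a_j,t)\text{ is consistent for some }t>T_j\}.$$

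We claim that a finite set $G$ lies in $\omega^{-1}(\lambda)$ if and only if

- (i) $G\subseteq F_\lambda$;
- (ii) $\mathrm{top}_Z(G)$ has the value recorded in $\lambda$, for every piece $Z$ visited;
- (iii) $G\notin L_j$ for every $j$.

Suppose that $\omega(G)=\lambda$. In the last round, every piece that meets $G$ has $T=\infty$ and is added to $F$. This gives (i). Conditions (ii) and (iii) hold by definition.

Conversely, suppose that (i)–(iii) hold. Then $G$ is feasible by (i). We follow its run, assuming that the records agree with $\lambda$ so far. Line 1 agrees by (ii). In line 2, the value of $T$ is at least the recorded one. This is because $F_\lambda$ is consistent and contains $G$, the current $F$, and $N(a,t)$ for every $t$ below the recorded value. If the recorded value is finite, then $T$ is at most that value by (iii). This proves the claim.

*Step 3: each $L_j$ is $(k-1,r)$-tame.* The complex $L_j$ is semialgebraic. Let $G\subseteq F_\lambda$ be finite with $G\notin L_j$. For each $t>T_j$, the set $G\cup F_j\cup N_j(a_j,t)$ contains a set of size at most $k$ that is infeasible in $K$. That set is not contained in $F_\lambda$, so its intersection with $G$ has size at most $k-1$. Since $G$ is finite, the same intersection $B$ occurs for values of $t$ arbitrarily close to $T_j$. By nestedness, $B\notin L_j$. So $L_j$ has Helly number at most $k-1$.

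Suppose that $A_i^0,A_i^1$ is an $r$-cube in $L_j$. Choose $t>T_j$ so close to $T_j$ that each of the $2^r$ unions is consistent together with $E=F_j\cup N_j(a_j,t)$. Each $A_i^0\cup A_i^1\cup E$ is inconsistent, and one finite set $E_0\subseteq E$ witnesses this for all $i$. Adding $E_0$ to every $A_i^0$ and $A_i^1$ gives an $r$-cube in $K$, a contradiction.

*Step 4: removing the degeneracy.* By Steps 2 and 3, each fiber of $\omega$ contains a set of bounded size. It consists of the elements chosen in line 1, together with at most $k-1$ elements for each $j$. So the values $\lambda$ form a semialgebraic set, and the complexes $L_j$ form a semialgebraic family.

By induction, each $L_j$ is resolved by a full ranking on $F_\lambda$, uniformly in $\lambda$. Composing with $G\mapsto G\cap F_\lambda$ turns it into a full ranking on $P$. Combine these rankings with $\mathrm{top}_{P\setminus F_\lambda}$ and the rankings $\mathrm{top}_Z$ of (ii). By Lemma 3.2(a) and Step 2, the result resolves $\omega^{-1}(\lambda)$. Lemma 3.2(b) now gives a semialgebraic ranking of $K$, and Lemma 3.3 completes the induction.

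Finally, a cube can be shrunk so that each $A_i^0\cup A_i^1$ has size at most $k$. Hence having no $r$-cube is a first-order condition, and the $(k,r)$-tame complexes of complexity at most $c$ form finitely many semialgebraic families. The bound on the dimension follows from uniformity. ∎

## 7. Helly-type theorems and their relations to the LP-type model.

*Proof of Theorem* 1.3. Let $K$ have Helly number at most $k$. The implications $3\Rightarrow2$ and $6\Rightarrow7$ are immediate, and $4\Rightarrow5$ is due to Wegner. When statement 1 holds, let $\nu$ be the ranking of Theorem 6.1 and let $d$ be its dimension.

$1\Rightarrow3$. Replace the values of the infeasible sets by $\infty$. Monotonicity and locality are preserved, because $K$ is a complex and a union of fibers.

$1\Rightarrow4$. Fix a finite $P_0\subseteq P$, and delete its feasible subsets in decreasing order of $\nu$. When $\lambda$ is the largest remaining value, the remaining faces that contain $B_\lambda$ form the interval $[B_\lambda,V_\lambda\cap P_0]$. Deleting them is a collapse with $|B_\lambda|\le d$.

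$1\Rightarrow6$. Take the ground set $\nu(K)$ and the sets $h_a=\{\lambda\in\nu(K)\mid a\in V_\lambda\}$. A value $\lambda$ is a common point for $G$ exactly when $G\subseteq V_\lambda$. In that case $G$ is feasible, and $\nu(G)\le\lambda$ by (3.1). Conversely, $\nu(G)$ is a common point for every feasible $G$. So the nerve is $K$. Moreover, $G$ has a common point $\le x$ if and only if $G\in K$ and $\nu(G)\le x$. This holds for $G$ exactly when it holds for its basis, so the lexicographic Helly number is at most $d$.

$2\Rightarrow1$. Suppose that the dimension is at most $d$ and that there is a $(d+1)$-cube. Take an objective function on the elements of the cube. Among the $2^{d+1}$ unions choose one, $U$, of largest value, and let $B$ be a basis of $U$. Since $|B|\le d$, we can switch the choice at some index $i$ and obtain a union $U'$ that still contains $B$. Then $U$, $U'$, and $B$ have the same value, so no element of $U\cup U'$ raises the value of $B$. By locality, adding these elements one at a time leaves the value unchanged. Thus $U\cup U'\supseteq A_i^0\cup A_i^1$ is feasible, a contradiction.

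$5\Rightarrow1$. Given a $(d+1)$-cube, put $N_i=A_i^0\cup A_i^1$. Make these sets disjoint by taking copies of vertices, where a set of copies is a face if its image is a face. Each induced subcomplex is homotopy equivalent to its image, so the new complex is $d$-Leray. Every transversal is a face and no $N_i$ is, which contradicts Theorem 2.1.

$7\Rightarrow1$. Shrink an $r$-cube so that it has at most $kr$ elements, and choose a common point for each of its $2^r$ unions. If two unions differ at $i$, their points have different membership patterns on $A_i^0\cup A_i^1$, since this set is infeasible. So at most $kr$ sets of bounded complexity have at least $2^r$ patterns. This bounds $r$ in terms of $k$ and the complexity. ∎

*Proof of Theorem* 1.1. The nerve is semialgebraic, with complexity bounded in terms of $c$ and $k$. By the proof of $7\Rightarrow1$, it has no $r$-cube for some $r=r(c,k)$. Apply Theorem 6.1 and the proofs of $1\Rightarrow3$ and $1\Rightarrow4$. ∎

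*Observation* 7.1. For every $n\ge1$ there is a finite complex with Helly number 2 and no 2-cube, all of whose LP-type formulations have dimension greater than $n$.

To see this, take a closed $n$-dimensional pseudomanifold that is the clique complex of a graph with no induced 4-cycle. Januszkiewicz and Świątkowski [13] constructed these for every $n$. A 2-cube would give an induced 4-cycle. Let $B$ be a basis of a face of largest value. By locality, the union of all faces containing $B$ is a face. So $B$ lies in only one maximal face, and in a closed pseudomanifold this forces $|B|=n+1$.

Hence the dependence on complexity in Theorem 6.1 is necessary. The disjoint union of these complexes shows that $1\Rightarrow2$ fails without semialgebraicity.

## 8. Solving optimization problems.

**8.1. Nondegenerate formulations.** We say that a ranking *refines* $\omega$ if $\omega$ forms its leading coordinates. We encode infinite values by real vectors in an order-preserving semialgebraic way.

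THEOREM 8.1. *Let $\omega$ be a semialgebraic function from the finite subsets of $P$ to $\mathbb R^m$, with $\omega(G)=\max\{\omega(B)\mid B\subseteq G,\ |B|\le k\}$. Suppose that none of the complexes $\{\omega\le\lambda\}$ has an $r$-cube. Then a semialgebraic full ranking refines $\omega$.*

*Proof.* The complexes $\{\omega\le\lambda\}$ and $\{\omega<\lambda\}$ have Helly number at most $k$. On any finite set, the second is empty or agrees with some $\{\omega\le\mu\}$. So both are $(k,r)$-tame, and Theorem 6.1 resolves them uniformly in $\lambda$. Their difference is $\omega^{-1}(\lambda)$. Apply Lemma 3.2. ∎

A *semialgebraic parameterized Helly system* consists of sets $h_{a,\lambda}\subseteq X$ that depend semialgebraically on $(a,\lambda)\in P\times\mathbb R$ and increase with $\lambda$. For each $\lambda$ they are required to have Helly number at most $k$. The *optimal value* of $G$ is $\inf\{\lambda\mid\bigcap_{a\in G}h_{a,\lambda}\ne\emptyset\}$, which need not be attained.

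COROLLARY 8.2. *Each of the following is refined by a semialgebraic full ranking, and hence by a nondegenerate LP-type objective function of fixed dimension:*

*(a) the optimal value of a semialgebraic parameterized Helly system;*

*(b) a semialgebraic function with values in $\mathbb R^m\cup\{\infty\}$ that is LP-type of dimension at most $d$ on every finite subset of $P$.*

*Proof.* (a) The Helly property gives the maximum formula of Theorem 8.1. For $\lambda<\infty$, the restriction of $\{\omega\le\lambda\}$ to a finite set is the nerve at a suitable level $\mu>\lambda$. The proof of $7\Rightarrow1$ bounds its cubes independently of $\mu$.

(b) The maximum formula holds with $k=d+1$. For $\lambda<\infty$, the proof of $2\Rightarrow1$ excludes $(d+1)$-cubes in $\{\omega\le\lambda\}$.

In both cases $\{\omega\le\infty\}$ contains every finite set, so it has no cube. ∎

**8.2. A linear time algorithm.** We use a real RAM in which semialgebraic problems of constant size are solved in constant time.

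THEOREM 8.3. *Fix a semialgebraic family with a finite Helly number. Given $n$ of its members, one can find a common point, or report that none exists, in deterministic $O(n)$ time. For a fixed semialgebraic parameterized Helly system, the optimal value can be found in the same time, together with an optimal point if one exists.*

*Proof.* Let $\nu$ be the ranking of Theorem 6.1 or Corollary 8.2, of dimension at most $d\ge1$. We compute $\nu(G)$ by the method of Clarkson [6], derandomized as by Chazelle and Matoušek [5]. Inputs of constant size are solved directly.

Let $\varepsilon=1/(2d(d+1))$. The ranges $P\setminus V_\lambda$ form a semialgebraic family. So in $O(n)$ time we can find a set $R\subseteq G$ of constant size that meets every range containing more than $\varepsilon n$ elements of $G$ [15]. Compute $\lambda=\nu(R)$ recursively. If $G\subseteq V_\lambda$, return $\lambda$. Otherwise add $G\setminus V_\lambda$ to $R$ and repeat.

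Each added set misses $R$, so it has at most $\varepsilon n$ elements. It also contains an element of the basis of $G$. Otherwise (3.1) gives $\nu(G)\le\lambda\le\nu(G)$, and then $G\subseteq V_\lambda$. Thus there are at most $d+1$ recursive calls, each on at most $n/(2(d+1))+O(1)$ elements. The total time is $O(n)$.

It remains to find a point of the original ground set when $G$ is feasible. (For a parameterized system, we apply the unparameterized algorithm at the optimal level, which is possible by uniformity.) Let $\lambda=\nu(G)$. The relation $x\in h_a$ is determined by the signs of finitely many products $\langle v_i(x),w(a)\rangle$, where $w(a)$ is a vector of monomials. Take an ultrafilter $\mathcal U$ on $X$ that contains $h_a$ for all $a\in V_\lambda$.

For each $i$ we construct an orthonormal list $e_{i1},e_{i2},\dots$. If $v_i=0$ on a set of $\mathcal U$, the list is empty. Otherwise let $e_{i1}=\lim_{\mathcal U}v_i/|v_i|$, and continue with the projection of $v_i$ orthogonal to $e_{i1}$. For every $t>0$, the set

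$$X_t=\Big\{x\in X\ \Big|\ \text{for all } i,\ v_i(x)=\sum_j c_{ij}e_{ij}\text{ with }c_{ij}>0,\ c_{i,j+1}\le t\,c_{ij}\Big\}$$

belongs to $\mathcal U$. For a fixed $a\in V_\lambda$ and small $t$, all signs $\langle v_i(x),w(a)\rangle$ are constant on $X_t$. Since $X_t$ meets $h_a$, it is then contained in $h_a$.

So there exist lists for which every $X_t$ is nonempty and every $h_a$, $a\in V_\lambda$, contains some $X_t$. This is a first-order condition of constant size, and we find such lists in constant time. For each $a\in G$ compute a $t_a$ with $X_{t_a}\subseteq h_a$. Return a point of $X_t$, where $t=\min_a t_a$. ∎

## 9. Discrete ground sets and finite families.

**9.1. Discrete Helly-type theorems.** The following result extends the collapsibility theorem for boxes in [9] to all semialgebraic discrete Helly theorems, with an unspecified constant.

THEOREM 9.1. *Let $H$ be a semialgebraic family whose restriction to every finite $S\subseteq X$ has Helly number at most $k$. There is a $d$ such that, for every $S\subseteq X$, the nerve of every finite subfamily of $\{h_a\cap S\}$ is $d$-collapsible.*

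*Proof.* Write $C(G)=\bigcap_{a\in G}h_a$, and let $B\subseteq G$ be minimal with $C(B)=C(G)$. For each $b\in B$ choose a point of $C(B\setminus\{b\})\setminus h_b$. On the set of these points, $B$ is a minimal family with empty intersection. So $|B|\le k$. Consequently, for each $C=C(G)$, the family $\{h_a\setminus C\}$ on $X\setminus C$ has bounded complexity and Helly number at most $k$.

Fix a finite $P_0$. Number the sets $C(G)$, $G\subseteq P_0$, in an order that extends reverse inclusion. This gives a monotone function. Its fiber at $C$ consists of the sets $G$ that miss $\{a\mid C\not\subseteq h_a\}$ and are infeasible for $\{h_a\setminus C\}$. By Theorem 6.1 and Lemma 3.2, there is a full ranking of bounded dimension on $P_0$ whose value determines $C(G)$. It resolves the nerve on every $S$. Conclude as in $1\Rightarrow4$. ∎

**9.2. Finite families.** We now prove Theorem 1.4. Its hypotheses pass to subfamilies, so it suffices to show that the nerve $K$ has no homology in high degrees. We keep one point of $S$ for each membership pattern, and so assume that $S$ is finite. We may also assume that it is nonempty.

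Map each point to its normalized vector of monomials of degree at most $c$. This places $S$ on the unit sphere in $\mathbb R^n$, where $n$ depends only on $c$. Each $h_i\cap S$ becomes a Boolean combination of at most $2c$ open hemispheres from a finite list. After slightly changing the constant terms, no boundary of a listed hemisphere meets $S$. For $s\in S$, let $\sigma_s$ be the uniform probability measure on a small cap around $s$ that misses all these boundaries. Let $\Delta$ be the simplex of probability measures on $S$.

The next lemma is the radial isotropic position of Tyler [22] and Forster [10]. We include a proof because we need continuity.

LEMMA 9.2. *There is a positive definite matrix $A(\mu)$, continuous in $\mu\in\Delta$, with the following property. If $x$ has distribution $\sum_s\mu(s)\sigma_s$ and $y=A(\mu)x/|A(\mu)x|$, then $\mathbb E\,yy^T=I/n$.*

*Proof.* Minimize $\Phi_\mu(M)=\mathbb E\log(x^TMx)$ over positive definite matrices $M$ of determinant 1. The measures $\sigma_s$ have bounded densities, so $\Phi_\mu(M)\ge\log\|M\|-C$ with $C$ independent of $\mu$. Since $\Phi_\mu(I)=0$, minimizers exist and lie in a fixed compact set.

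By simultaneous diagonalization, two distinct candidates are joined by a path with $x^TM_tx=\sum_ie^{t\theta_i}f_i(x)^2$. Here the $f_i$ are independent linear forms, and the $\theta_i$ sum to zero and are not all zero. The logarithm of this expression is strictly convex in $t$ for almost every $x$. So the minimizer $M$ is unique, and therefore continuous in $\mu$.

Put $A=M^{1/2}$. Differentiating along $Ae^{tD}A$ gives $\mathbb E\,y^TDy=0$ for every symmetric $D$ of trace zero. This proves the lemma. ∎

We iterate this construction, in the spirit of the partitions of Yao and Yao [24].

LEMMA 9.3. *There is a continuous map $\pi:\Delta\to\mathbb R^d$ such that $\pi(\mu)=\pi(\mu')$ implies $|\mu(h_i)-\mu'(h_i)|<1/k$ for all $i$. Here $d$ depends only on $c$ and $k$, and is polynomial in $k$ for fixed $c$.*

*Proof.* Let $\gamma=1/(2n)$. Fix a partition of unity $\psi_1,\dots,\psi_q$ on the sphere whose supports have diameter less than $\sqrt\gamma$. For a nonnegative measure $\mu$ on $S$ of mass $|\mu|>0$, put $A=A(\mu/|\mu|)$ and

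$$\mu_l(s)=\mu(s)\int\psi_l\big(Ax/|Ax|\big)\,d\sigma_s(x).$$

Then $\mu=\sum_l\mu_l$. Define $\pi_0(\mu)=|\mu|$ and

$$\pi_{j+1}(\mu)=\big(|\mu|,\ |\mu|A,\ \pi_j(\mu_1),\dots,\pi_j(\mu_q)\big),$$

with $\pi_j(0)=0$. These maps are continuous, since $A$ is continuous and bounded. For fixed $n$, their target dimension grows at most exponentially in $j$.

Let $e(j,b)$ be the probability that a binomial variable with parameters $j$ and $\gamma$ is less than $b$. Suppose that $\pi_j(\mu)=\pi_j(\mu')$. Suppose also that $h$ agrees, on the support of $\mu+\mu'$, with a Boolean combination of $b$ listed hemispheres. We claim that

$$|\mu(h)-\mu'(h)|\le e(j,b)\,|\mu|.$$

This is clear if $j=0$, $b=0$, or $\mu=0$. Otherwise the two measures have the same matrix $A$. Write one of the $b$ hemispheres as $\langle u,y\rangle>0$, where $|u|=1$ and $y=Ax/|Ax|$. By Lemma 9.2, $\langle u,y\rangle^2\ge\gamma$ with probability at least $\gamma$.

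Call $l$ *clear* if the support of $\psi_l$ contains a point with $\langle u,y\rangle^2\ge\gamma$. The measures $\mu_l$ with $l$ clear have total mass at least $\gamma|\mu|$. For a clear $l$, the support of $\mu_l+\mu'_l$ lies on one side of the hemisphere's boundary, so $h$ needs only $b-1$ hemispheres there. By induction on $j$, and since $e(j-1,b-1)\le e(j-1,b)$, the error is at most

$$\big(\gamma\,e(j-1,b-1)+(1-\gamma)\,e(j-1,b)\big)|\mu|=e(j,b)\,|\mu|.$$

Finally, $e(j,2c)<1/k$ for some $j=O_c(1+\log k)$. Take $\pi=\pi_j$. ∎

*Proof of Theorem* 1.4. Consider the convex sets

$$\Delta_i=\{\mu\in\Delta\mid\mu(h_i)=1\},\qquad\Delta_i'=\{\mu\in\Delta\mid\mu(h_i)>1-1/k\}.$$

Both families have nerve $K$. For the second, this follows from the union bound and the Helly property. The first family consists of faces of $\Delta$, and the second of relatively open sets. By the nerve theorem, $U=\bigcup\Delta_i$ has the homology of $K$. By the Mayer–Vietoris sequence and induction on the number of sets, the inclusion of $U$ in $U'=\bigcup\Delta_i'$ induces an isomorphism in homology.

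For each $z\in\pi(\Delta)$, choose $\mu_z\in\pi^{-1}(z)$. Choose also an open neighborhood of $z$ that misses every compact set $\pi(\Delta_i)$ not containing $z$. Finitely many of these neighborhoods cover $\pi(\Delta)$. On their union take a subordinate partition of unity $\varphi_z$, and put $g(w)=\sum_z\varphi_z(w)\mu_z$.

If $\mu\in\Delta_i$ and $\varphi_z(\pi(\mu))>0$, then $z\in\pi(\Delta_i)$. So $\mu_z\in\Delta_i'$ by Lemma 9.3. Hence the segment from $\mu$ to $g(\pi(\mu))$ lies in $\Delta_i'$. The inclusion $U\to U'$ is therefore homotopic to $g\circ\pi$, which factors through the open set $g^{-1}(U')\subseteq\mathbb R^d$. An open subset of $\mathbb R^d$ has no homology in degrees $\ge d$. Hence neither does $K$. ∎
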